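\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bphi}{\boldsymbol{\varphi}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\Pm}{\mathcal{P}_{\mu}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Lc}{L_{c}^{\varphi}}
\newcommand{\Kc}{\mathcal{K}_{c}^{\varphi}}
\newcommand{\Fc}{\mathcal{F}_{c}^{\varphi}}
\newcommand{\Bc}{\mathcal{B}_{c}^{\varphi}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{On $\varphi$-families of probability distributions\\ without growth conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
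\maketitle

\begin{abstract}
Vigelis and Cavalcante used a deformed exponential $\varphi$ to make the set of positive probability densities into a $C^{\infty}$-Banach manifold. Their theorem assumes the existence of an auxiliary function $u_{0}$, which for non-atomic measures rules out superexponential growth. We remove this assumption by selecting $u_{0}$ separately in each $\varphi$-family. Over any $\sigma$-finite measure, every convex deformed exponential yields a $C^{\infty}$-Banach manifold; it may grow at any rate, and may be zero or infinite on a half-line. For non-atomic measures and $r=1,2,\dots,\infty,\omega$, we then prove that three properties are equivalent: the $C^{r}$-structure is independent of the selection; the normalizing functions are of class $C^{r}$; and $\varphi$ satisfies an explicit pointwise condition on its derivatives. For the variable $\kappa$-exponential and finite $r$, this condition reads $r\esssup|\kappa|<1$.
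\end{abstract}

\section{Introduction}

Throughout the paper, $(T,\Sigma,\mu)$ is a $\sigma$-finite measure space with $\mu(T)>0$, which we may take to be complete. We write $L^{0}$ for the real measurable functions modulo null sets, and $\E[\cdot]$ for the integral with respect to $\mu$. Our object of study is the set of densities
\[
\Pm=\{p\in L^{0}:p>0\text{ and }\E[p]=1\}.
\]

Pistone and Sempi \cite{PS} covered $\Pm$ by exponential families and obtained a $C^{\infty}$-Banach manifold modeled on Orlicz spaces; see also \cite{CP}. Vigelis and Cavalcante \cite{VC} extended this theorem to functions $\varphi(t,x)$ such that each $\varphi(t,\cdot)$ is a convex, increasing bijection from $\R$ onto $(0,\infty)$. Around the density $\varphi(t,c(t))$, their \textit{$\varphi$-family} is parametrized by
\begin{equation}
\bphi_{c}(u)(t)=\varphi(t,c(t)+u(t)-\psi(u)u_{0}(t)),\label{eq:intro}
\end{equation}
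where $u$ lies in a Musielak--Orlicz space and $\psi$ is the \textit{normalizing function}. They assume that there is a single positive function $u_{0}$ with the following property, for which we keep their label:
\begin{itemize}
\item[(a4)] $\varphi(t,c(t)+\lambda u_{0}(t))$ is integrable whenever $\lambda>0$ and $\varphi(t,c(t))$ belongs to $\Pm$.
\end{itemize}
This is a restriction on growth. For $\mu$ non-atomic and $\varphi$ independent of $t$, Vigelis, de Andrade and Cavalcante \cite[Proposition 8]{VAC} showed\footnote{Their condition involves all $c$ with $\varphi(c)$ integrable. It is equivalent to (a4), as one sees by cutting $T$ into finitely many sets on which $\varphi(c)$ has integral less than $1$.} that such a $u_{0}$ exists exactly when
\begin{equation}
\limsup_{x\to\infty}\frac{\varphi(x)}{\varphi(x-\lambda_{0})}<\infty\qquad\text{for some }\lambda_{0}>0.\label{eq:growth}
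\end{equation}
The effect of the failure of (a4) on the boundary behavior of $\psi$ was examined in \cite{AVVC17}. Manifolds for functions that vanish on a half-line were constructed in \cite{LQ}, for the $q$-exponential with $0<q<1$, and in \cite{VAVC19}, along the lines of \cite{VC}.

Our first result, Theorem \ref{thm:manifold}, is that the manifold exists without (a4). We only ask that $\varphi(t,\cdot)\colon\R\to[0,\infty]$ be convex and continuous, with limits $0$ and $\infty$, and that $\varphi$ be measurable in $t$. The point is that the $\varphi$-families and their model spaces can be defined before $u_{0}$ is chosen. Any positive element of the model space then serves as $u_{0}$ for that family. Under the hypotheses of \cite{VC}, the atlas of that paper is one of those we obtain.

This raises a question which is already present under (a4): does the differentiable structure depend on $u_{0}$? Our second result, Theorem \ref{thm:criterion}, answers it for non-atomic $\mu$. For an integer $k\geq1$, the $C^{k}$-structure is independent of the choices if and only if $\varphi(t,\cdot)$ is of class $C^{k}$ on the interval $I_{t}$ where it is positive and finite, and for each $\varepsilon>0$ there are a constant $K$ and an integrable function $h$ such that, for a.e.\ $t$,
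\begin{equation}
|\varphi^{(k)}(t,x)|\,u^{k}\leq\varepsilon\varphi(t,x+u)+K\varphi(t,x)+h(t),\qquad\text{for }u\geq0\text{ and }x\pm u\in I_{t}.\label{eq:Sk}
\end{equation}
The same condition is necessary and sufficient for the normalizing functions to be of class $C^{k}$, and there is a counterpart for analyticity. This condition neither implies (a4) nor follows from it. The function $\exp(e^{x})-1$ violates (a4), and yet it gives an analytic structure that involves no choice. The $\kappa$-exponential with constant $\kappa\neq0$ satisfies (a4), but the atlases given by two non-proportional functions $u_{0}$ are $C^{k}$-compatible exactly when $k<1/|\kappa|$.

The earlier results on the smoothness of $\psi$ that we know of give sufficient conditions. The exponential case is analytic \cite{CP}. In \cite{VC}, $\psi$ is shown to be G\^ateaux-differentiable when $\varphi(t,\cdot)$ is of class $C^{1}$. For the inverse of $y\mapsto y-1+\log y$, Newton \cite{N} obtained class $C^{\lceil\lambda\rceil-1}$ on $L^{\lambda}$, $\lambda\geq2$. For a class of functions of linear growth, Montrucchio and Pistone \cite{MP} proved G\^ateaux differentiability on $L^{1}$, and class $C^{1}$ on $L^{\alpha}$, $\alpha\geq2$.

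Section \ref{sec:MO} collects the facts on Musielak--Orlicz spaces that we need. Section \ref{sec:def} introduces our conditions on $\varphi$ and tests them on examples. The manifold is built in Section \ref{sec:construction}, and its dependence on $u_{0}$ is settled in Section \ref{sec:dependence}. Section \ref{sec:divergence} applies the results to the $\varphi$-divergence.

\section{Musielak--Orlicz spaces\label{sec:MO}}

Our reference for this section is \cite{M}. Let $\Phi\colon T\times[0,\infty)\to[0,\infty]$ be measurable in $t$. It is a \textit{Musielak--Orlicz function} if $\Phi(t,\cdot)$ is convex and lower semi-continuous, vanishes and is continuous at $0$, and tends to $\infty$ at $\infty$. Put $I_{\Phi}(u)=\int_{T}\Phi(t,|u(t)|)d\mu$. The functions $u\in L^{0}$ with $I_{\Phi}(\lambda u)<\infty$ for some $\lambda>0$ form a Banach space $L^{\Phi}$ under the norm
\[
\Vert u\Vert_{\Phi}=\inf\{\lambda>0:I_{\Phi}(u/\lambda)\leq1\}.
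\]
This norm is monotone in $|u|$. Moreover, $\Vert u\Vert_{\Phi}\leq1$ if and only if $I_{\Phi}(u)\leq1$, and in that case $I_{\Phi}(u)\leq\Vert u\Vert_{\Phi}$.

To pass from integral estimates to pointwise inequalities we use a classical device of this theory, which was applied to (a4) in \cite{VAC}. It rests on the following fact \cite[Lemma 8.3]{M} (see also \cite[Lemma 5]{VAC}). Let $\mu$ be non-atomic, let $\alpha_{n}>0$, and let $f_{n}\colon T\to[0,\infty)$ be measurable with $\E[f_{n}]\geq2^{n}\alpha_{n}$. Then there are integers $n_{1}<n_{2}<\cdots$ and pairwise disjoint measurable sets $A_{i}$ such that $\int_{A_{i}}f_{n_{i}}d\mu=\alpha_{n_{i}}$.

\begin{lem}\label{lem:disjoint}
Let $\mu$ be non-atomic, let $J$ be a countable set, and let $G_{n},H_{n}\colon T\times J\to[0,\infty)$, $n\geq1$, be measurable in $t$. Suppose that for no $n$ is there an integrable $h\geq0$ with $G_{n}(\cdot,j)\leq H_{n}(\cdot,j)+h$ a.e.\ for all $j\in J$. Then, given $\alpha_{n}>0$, there are integers $n_{1}<n_{2}<\cdots$, pairwise disjoint measurable sets $A_{i}$, and measurable maps $j_{i}\colon A_{i}\to J$ such that
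\[
G_{n_{i}}(t,j_{i}(t))>H_{n_{i}}(t,j_{i}(t))\text{ on }A_{i},\qquad\int_{A_{i}}G_{n_{i}}(t,j_{i}(t))d\mu=\alpha_{n_{i}}.
\]
\end{lem}
\begin{proof}
Let $G_{n}^{*}$ be equal to $G_{n}$ where $G_{n}>H_{n}$, and to $0$ elsewhere. The function $\sup_{j}G_{n}^{*}(\cdot,j)$ has infinite integral, since otherwise it could be taken as $h$. By monotone convergence, there is a finite set $J_{n}\subseteq J$ for which $f_{n}=\max_{j\in J_{n}}G_{n}^{*}(\cdot,j)$ satisfies $\E[f_{n}]\geq2^{n}\alpha_{n}$. Apply the fact quoted above, remove from $A_{i}$ the zeros of $f_{n_{i}}$, and let $j_{i}(t)$ be the first index at which the maximum is attained.
\end{proof}

\section{Deformed exponential functions\label{sec:def}}

By a \textit{deformed exponential} we mean a function $\varphi\colon T\times\R\to[0,\infty]$ such that
\begin{itemize}
\item[(d1)] $\varphi(t,\cdot)$ is convex, and continuous as a map into $[0,\infty]$,
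\item[(d2)] $\varphi(t,x)\to0$ as $x\to-\infty$, and $\varphi(t,x)\to\infty$ as $x\to\infty$,
\item[(d3)] $\varphi(\cdot,x)$ is measurable for each $x\in\R$.
\end{itemize}
Here and below, conditions involving $t$ are understood to hold a.e. The set
\[
I_{t}=\{x\in\R:0<\varphi(t,x)<\infty\}=(a(t),b(t))
\]
is an open interval with measurable, possibly infinite, endpoints. The function $\varphi(t,\cdot)$ maps $I_{t}$ bijectively onto $(0,\infty)$, and its right derivative $\varphi_{+}'(t,\cdot)$ is positive there. Conditions (a1)--(a3) of \cite{VC} describe the case $I_{t}=\R$. As in that paper, boldface denotes superposition: $\bphi(c)(t)=\varphi(t,c(t))$, and likewise for derivatives.

A pair $(x,u)$ is \textit{admissible} at $t$ if $u\geq0$ and $x\pm u\in I_{t}$. We consider the following conditions, in which $k\geq1$ is an integer.
\begin{itemize}
\item[$(S_{k})$] $\varphi(t,\cdot)\in C^{k}(I_{t})$, and for each $\varepsilon>0$ there are $K>0$ and an integrable $h\geq0$ such that \eqref{eq:Sk} holds.
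\item[$(S_{\infty})$] $(S_{k})$ holds for every $k$.
\item[$(S_{\omega})$] $\varphi(t,\cdot)\in C^{\infty}(I_{t})$, and there are $K>0$ and an integrable $h\geq0$ such that, for all $k\geq1$ and all admissible $(x,u)$,
\[
|\varphi^{(k)}(t,x)|\,u^{k}\leq K^{k}k!\,(\varphi(t,x+u)+h(t)).
\]
\end{itemize}

\begin{lem}\label{lem:lower}
Condition $(S_{k})$ implies $(S_{j})$ for $1\leq j<k$, and $(S_{\omega})$ implies $(S_{\infty})$.
\end{lem}
\begin{proof}
We omit $t$. For both claims it is enough to deduce $(S_{j})$, $j<k$, from a bound $|\varphi^{(k)}(x)|u^{k}\leq M\varphi(x+u)+h$ on admissible pairs, with $M$ constant and $h$ integrable. Every $f\in C^{k}[0,1]$ satisfies
\[
|f^{(j)}(0)|\leq C_{k}(\sup|f|+\sup|f^{(k)}|),
\]
because the sum in parentheses bounds its Taylor polynomial of degree $k-1$ on $[0,1]$. Take $f(s)=\varphi(x-s\theta u)$, where $(x,u)$ is admissible and $0<\theta\leq\frac{1}{2}$. The pairs $(x-s\theta u,u/2)$ are admissible, and $0\leq f\leq\varphi(x)$. Hence
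\[
\theta^{j}|\varphi^{(j)}(x)|u^{j}\leq C_{k}\bigl[\varphi(x)+(2\theta)^{k}(M\varphi(x+u)+h)\bigr].
\]
Dividing by $\theta^{j}$ and taking $\theta$ small, we obtain $(S_{j})$.
\end{proof}

\begin{example}\label{ex:fast}
Let $\varphi(x)=G(e^{x})$, where $G\neq0$ is an entire function with non-negative Taylor coefficients and $G(0)=0$. All terms of the series $\varphi(x+u)=\sum_{k}\varphi^{(k)}(x)u^{k}/k!$ are non-negative for $u\geq0$. Thus $(S_{\omega})$ holds with $K=1$ and $h=0$. This covers $e^{x}$, and also $\exp(e^{x})-1$, which violates \eqref{eq:growth}.
\end{example}

\begin{example}\label{ex:q}
For $q>0$, $q\neq1$, the \textit{$q$-exponential} is $\varphi(x)=\sigma(x)^{1/(1-q)}$ on the half-line where $\sigma(x)=1+(1-q)x$ is positive. Elsewhere it equals $0$ if $q<1$, and $\infty$ if $q>1$. Admissible pairs satisfy $u<\sigma(x)/|1-q|$, and
\[
|\varphi^{(k)}(x)|=\frac{\varphi(x)}{\sigma(x)^{k}}\prod_{i=0}^{k-1}|1-i(1-q)|\leq k!\,(1+|1-q|)^{k}\frac{\varphi(x)}{\sigma(x)^{k}}.
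\]
Therefore $(S_{\omega})$ holds.
\end{example}

\begin{example}\label{ex:kappa}
The \textit{$\kappa$-exponential} of Kaniadakis \cite{K} is $\exp_{\kappa}(x)=(\kappa x+\sqrt{1+\kappa^{2}x^{2}})^{1/\kappa}$, with $\exp_{0}=\exp$; its use in statistical manifolds goes back to \cite{P09}. Following \cite{VC}, let $\varphi(t,x)=\exp_{\kappa(t)}(x)$ with $\kappa\colon T\to[-1,1]$ measurable, and put $\kappa_{+}=\esssup|\kappa|$. We claim that
\begin{equation}
(S_{k})\text{ holds if and only if }k\kappa_{+}<1.\label{eq:kappa}
\end{equation}
Since $\exp_{\kappa}=\exp_{-\kappa}$, and in view of Example \ref{ex:fast}, we may assume that $\kappa\geq0$ and $\kappa_{+}>0$. Omit $t$, and write $\sigma(x)=\sqrt{1+\kappa^{2}x^{2}}$ and $z=\kappa x/\sigma(x)\in[-1,1]$. From $\varphi'=\varphi/\sigma$, $\sigma'=\kappa z$ and $z'=\kappa(1-z^{2})/\sigma$ we get
\[
\varphi^{(k)}=\varphi\,\sigma^{-k}Q_{k}(\kappa,z),\qquad Q_{0}=1,\quad Q_{k+1}=(1-k\kappa z)Q_{k}+\kappa(1-z^{2})\partial_{z}Q_{k}.
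\]
The polynomial $Q_{k}$ is bounded in absolute value on $[0,1]\times[-1,1]$ by some $M_{k}$, and $Q_{k}(\kappa,1)=\prod_{i=0}^{k-1}(1-i\kappa)$.

Put $u=s\sigma(x)$ with $s\geq0$. As $\sigma(x+y)\leq\sigma(x)+\kappa_{+}y$ for $y\geq0$, we have
\[
\frac{|\varphi^{(k)}(x)|u^{k}}{\varphi(x)}\leq M_{k}s^{k},\qquad\frac{\varphi(x+u)}{\varphi(x)}=\exp\int_{0}^{u}\frac{dy}{\sigma(x+y)}\geq(1+\kappa_{+}s)^{1/\kappa_{+}}.
\]
If $k\kappa_{+}<1$, these inequalities give $(S_{k})$ with $h=0$.

If $k\kappa_{+}\geq1$, let $j\leq k$ be the least integer with $j\kappa_{+}\geq1$. Then $\gamma=Q_{j}(\kappa_{+},1)$ is positive. Suppose that $(S_{k})$ holds. By Lemma \ref{lem:lower}, so does $(S_{j})$, which we use with $\varepsilon=\gamma/2$ at points where $\kappa=\kappa(t)>0$. Taking $u=s\sigma(x)$, dividing by $\varphi(x)$ and letting $x\to\infty$, we find $Q_{j}(\kappa,1)s^{j}\leq\frac{\gamma}{2}(1+\kappa s)^{1/\kappa}+K$. Letting $\kappa(t)\to\kappa_{+}$ gives $\gamma s^{j}\leq\frac{\gamma}{2}(1+s)^{j}+K$ for all $s\geq0$, which is false. This proves \eqref{eq:kappa}.
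\end{example}

\begin{example}
The conditions are not determined by the growth and the local smoothness of $\varphi$. Let $\varphi$ be obtained by integrating $e^{x}(2+\sin e^{x})$ twice from $-\infty$. It is analytic, and both $\varphi$ and $\varphi''$ lie between $e^{x}$ and $3e^{x}$, so $(S_{2})$ holds. But $\varphi'''(x)/e^{x}$ is unbounded as $x\to\infty$, so $(S_{3})$ fails for $u=1$.
\end{example}

\section{Construction of the $\varphi$-families\label{sec:construction}}

In this section $\varphi$ is an arbitrary deformed exponential. We use Banach manifolds in the sense of \cite[Section 3]{VC}. A parametrization is an injective map defined on an open subset of a Banach space, which may vary with the parametrization. Two parametrizations are $C^{r}$-compatible if the transition maps between them have open domains and are of class $C^{r}$. Differentiability is always meant in the sense of Fr\'echet, and $C^{\omega}$ means real analytic.

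Write $F(c)=\E[\bphi(c)]$, and let
\[
\cD=\{c\in L^{0}:c(t)\in I_{t}\text{ and }F(c)<\infty\},\qquad\cD_{1}=\{c\in\cD:F(c)=1\}.
\]
The set $\cD$ is convex, $F$ is convex and strictly increasing on it, and $\bphi$ maps $\cD_{1}$ bijectively onto $\Pm$. To each $c\in\cD$ we attach the Musielak--Orlicz function
\[
\Phi_{c}(t,u)=\begin{cases}
\varphi(t,c(t)+u)-\varphi(t,c(t)), & \text{if }0\leq u\leq c(t)-a(t),\\
\infty, & \text{if }u>c(t)-a(t).
\end{cases}
\]
The corresponding space and norm are denoted by $\Lc$ and $\Vert\cdot\Vert_{c}$. For $I_{t}=\R$ they are those of \cite{VC}. By convexity, $\Phi_{c}(\cdot,|u|)$ dominates both $|u|\bphi_{+}'(c)$ and $|\bphi(c+u)-\bphi(c)|$. Hence
\begin{equation}
\E[|u|\bphi_{+}'(c)]\leq\Vert u\Vert_{c}\quad\text{and}\quad\E[|\bphi(c+u)-\bphi(c)|]\leq\Vert u\Vert_{c},\qquad\text{if }\Vert u\Vert_{c}\leq1.\label{eq:basic}
\end{equation}
In particular, every norm-convergent sequence has a subsequence converging a.e.\ to the same limit, and
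\[
\ell_{c}(u)=\E[u\bphi_{+}'(c)]
\]
is a bounded linear functional on $\Lc$. It satisfies $F(c+u)\geq F(c)+\ell_{c}(u)$.

If $\Vert u\Vert_{c}<1$, then $|u|<c-a$ and $F(c+u)\leq F(c)+1$, so $c+u\in\cD$. Conversely, $c\pm u\in\cD$ implies $I_{\Phi_{c}}(u)<\infty$. Therefore
\begin{equation}
\Lc=\{u\in L^{0}:c\pm\lambda u\in\cD\text{ for some }\lambda>0\}.\label{eq:L}
\end{equation}
Let $\Kc$ consist of the functions $u$ such that $c+\lambda u\in\cD$ for all $\lambda$ in a neighborhood of $[0,1]$, and put $[c]=c+\Kc$. The next lemma adapts arguments of \cite[Section 4]{VC}. The relation $\widetilde{c}\in[c]$ is a form of the connection by open arcs used in \cite{CP,AVVC18,VAVC19}, stated so that it does not involve $u_{0}$.

\begin{lem}\label{lem:classes}
The sets $[c]$ form a partition of $\cD$. If $\widetilde{c}\in[c]$, then $L_{\widetilde{c}}^{\varphi}=\Lc$ with equivalent norms. The set $\Kc$ is open and convex in $\Lc$, and $u\mapsto F(c+u)$ is continuous on it.
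\end{lem}
\begin{proof}
By \eqref{eq:L} and the convexity of $\cD$, for $c,\widetilde{c}\in\cD$ we have
\begin{equation}
\widetilde{c}\in[c]\quad\text{if and only if}\quad\widetilde{c}-c\in\Lc\cap L_{\widetilde{c}}^{\varphi}.\label{eq:relation}
\end{equation}
This relation is reflexive and symmetric. If it holds, we can write $c=(1-\theta)c'+\theta\widetilde{c}$ with $c'\in\cD$ and $\theta\in(0,1)$. Then $\widetilde{c}\pm w\in\cD$ implies $c\pm\theta w\in\cD$. Thus $L_{\widetilde{c}}^{\varphi}\subseteq\Lc$, and equality follows by symmetry. The norms are equivalent by the Closed Graph Theorem. Transitivity is now immediate from \eqref{eq:relation}.

For each $\widetilde{c}\in[c]$, the set $[c]=[\widetilde{c}]$ contains the open ball of radius $1$ about $\widetilde{c}$ for the norm $\Vert\cdot\Vert_{\widetilde{c}}$, and it is star-shaped about $\widetilde{c}$. So $\Kc$ is open and convex. Continuity follows from \eqref{eq:basic} applied at $\widetilde{c}$.
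\end{proof}

For $c\in\cD_{1}$ we define the \textit{$\varphi$-family}
\[
\Fc=\bphi([c]\cap\cD_{1}).
\]
These families partition $\Pm$. Any $u_{0}\in\Lc$ with $u_{0}>0$ a.e.\ is called a \textit{normalizing direction} for $\Fc$. By Lemma \ref{lem:classes}, this notion depends only on the family.

\begin{lem}\label{lem:direction}
Every family $\Fc$ has a normalizing direction. If $I_{t}=\R$, it has one such that $F(c+\lambda u_{0})<\infty$ for all $\lambda>0$.
\end{lem}
\begin{proof}
Let $c'\in\cD$ be given by $\bphi(c')=2\bphi(c)$. Then $u_{0}=\min(c'-c,c-a)$ is positive and $I_{\Phi_{c}}(u_{0})\leq1$.

Now let $I_{t}=\R$ and $\nu=\bphi(c)\cdot\mu$. Choose constants $M_{n}$ with $\nu\{\bphi(c+n)>M_{n}\bphi(c)\}\leq2^{-n}$. By the Borel--Cantelli Lemma, $T$ is, up to a null set, a disjoint union of measurable sets $T_{j}$, $j\geq1$, such that $\bphi(c+n)\leq M_{n}\bphi(c)$ on $T_{j}$ for all $n\geq j$. Thus $\bphi(c+\lambda)$ is integrable over $T_{j}$ for every $\lambda$. Take $\varepsilon_{j}>0$ with $\int_{T_{j}}\bphi(c+j\varepsilon_{j})d\mu\leq\nu(T_{j})+2^{-j}$. The function $u_{0}=\sum_{j}\varepsilon_{j}\one_{T_{j}}$ has the required property.
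\end{proof}

Fix $c\in\cD_{1}$ and a normalizing direction $u_{0}$. Let $\cU$ be the set of all $u\in\Lc$ such that
\[
c+u-\lambda u_{0}\in[c]\cap\cD_{1}\qquad\text{for some }\lambda\in\R.
\]
Since $F$ is strictly increasing, this $\lambda$ is unique. We denote it by $\psi(u)$ and call $\psi\colon\cU\to\R$ the \textit{normalizing function}. Clearly,
\begin{equation}
\cU+\R u_{0}=\cU\qquad\text{and}\qquad\psi(u+\lambda u_{0})=\psi(u)+\lambda.\label{eq:translation}
\end{equation}

\begin{prop}\label{pro:psi}
The set $\cU$ is open, and $\psi$ is locally Lipschitz. If $I_{t}=\R$ and $F(c+\lambda u_{0})<\infty$ for all $\lambda>0$, then $\cU=\Kc$, and $F(\widetilde{c}+\lambda u_{0})<\infty$ for all $\widetilde{c}\in[c]$ and $\lambda>0$.
\end{prop}
\begin{proof}
Let $u\in\cU$ and $\widetilde{c}=c+u-\psi(u)u_{0}$. For every small $\eta>0$, the points $\widetilde{c}\pm\eta u_{0}$ lie in $[c]$, and $F(\widetilde{c}-\eta u_{0})<1<F(\widetilde{c}+\eta u_{0})$. By Lemma \ref{lem:classes}, the same is true with $\widetilde{c}+w$ in place of $\widetilde{c}$ when $\Vert w\Vert_{c}$ is small enough. The Intermediate Value Theorem gives $u+w\in\cU$ and $|\psi(u+w)-\psi(u)|<\eta$. Hence $\cU$ is open and $\psi$ is continuous.

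Let $u,v$ lie in a ball contained in $\cU$, and let $w=\theta u+(1-\theta)v$ with $\theta\in[0,1]$. The convexity of $F$ gives $F(c+w-(\theta\psi(u)+(1-\theta)\psi(v))u_{0})\leq1$, whence $\psi(w)\leq\theta\psi(u)+(1-\theta)\psi(v)$. Being continuous and locally convex, $\psi$ is locally Lipschitz.

Under the additional hypotheses, the open convex set $\Kc$ contains the line $\R u_{0}$. Consequently $\Kc+\R u_{0}=\Kc$. This proves the last assertion and the inclusion $\cU\subseteq\Kc$. For $u\in\Kc$, the continuous function $\lambda\mapsto F(c+u+\lambda u_{0})$ has limits $0$ and $\infty$, by dominated and monotone convergence. So $u\in\cU$.
\end{proof}

Let $B_{c}^{\varphi}$ be the kernel of $\ell_{c}$, and let
\[
Pw=w-\frac{\ell_{c}(w)}{\ell_{c}(u_{0})}u_{0}
\]
be the bounded projection of $\Lc$ onto $B_{c}^{\varphi}$ along $u_{0}$. On the open subset $\Bc=B_{c}^{\varphi}\cap\cU$ of $B_{c}^{\varphi}$ we define, as in \eqref{eq:intro}, the \textit{parametrization} associated with $(c,u_{0})$:
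\[
\bphi_{c}(u)=\bphi(c+u-\psi(u)u_{0}).
\]
It is a bijection from $\Bc$ onto $\Fc$, with inverse $\bphi(\widetilde{c})\mapsto P(\widetilde{c}-c)$.

Two parametrizations have either disjoint or equal images. Suppose that those associated with $(c_{1},u_{1})$ and $(c_{2},u_{2})$ have the same image, and let $\psi_{i}$ and $P_{i}$ be their normalizing functions and projections. The transition map is defined on all of $\mathcal{B}_{c_{1}}^{\varphi}$ and equals
\begin{equation}
w\longmapsto P_{2}(c_{1}-c_{2}+w)-\psi_{1}(w)P_{2}u_{1}.\label{eq:transition}
\end{equation}
By Lemma \ref{lem:classes}, the first term is a continuous affine function of $w$. The vector $P_{2}u_{1}$ is zero exactly when $u_{1}$ and $u_{2}$ are proportional. We arrive at our first main result.

\begin{thm}\label{thm:manifold}
Let $\mu$ be $\sigma$-finite, and let $\varphi$ satisfy \textup{(d1)--(d3)}.
\begin{itemize}
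\item[\textup{(i)}] Select one normalizing direction for each $\varphi$-family. Then the parametrizations $(\Bc,\bphi_{c})$, $c\in\cD_{1}$, cover $\Pm$ and have continuous affine transition maps. They make $\Pm$ a $C^{\infty}$-Banach manifold.
\item[\textup{(ii)}] The transition maps between the atlases of two selections are locally Lipschitz. Hence the topology of $\Pm$ does not depend on the selection. Its connected components are the $\varphi$-families.
\item[\textup{(iii)}] If $I_{t}=\R$, the selection can be made so that $\Bc=B_{c}^{\varphi}\cap\Kc$ for all $c\in\cD_{1}$. If, in addition, $u_{0}$ satisfies \textup{(a4)}, then selecting $u_{0}$ for every family gives the atlas of \cite{VC}.
\end{itemize}
\end{thm}
\begin{proof}
Everything except the description of the components follows from Lemma \ref{lem:direction}, Proposition \ref{pro:psi} and \eqref{eq:transition}. The families are open and pairwise disjoint, so it remains to join any two distinct points $c$ and $c+w$ of $[c]\cap\cD_{1}$ by a norm-continuous path in this set.

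For $s,s'\in[0,1]$, the function $sw^{+}-s'w^{-}$ agrees with $sw\in\Kc$ on $\{w>0\}$ and with $s'w\in\Kc$ elsewhere. Hence it belongs to $\Kc$. Moreover,
\[
F(c+sw^{+}-s'w^{-})=1+f(s)-g(s'),
\]
where $f(s)=F(c+sw^{+})-1$ and $g(s')=1-F(c-s'w^{-})$. We have $f(0)=g(0)=0$ and $f(1)=g(1)$. Since $w\neq0$, it follows that neither $w^{+}$ nor $w^{-}$ is zero. So the continuous functions $f$ and $g$ are strictly increasing, and $s'=g^{-1}(f(s))$ defines the desired path.
\end{proof}

\section{Dependence on the normalizing direction\label{sec:dependence}}

Formula \eqref{eq:transition} reduces the comparison of two selections to the smoothness of $\psi$. In what follows $r\in\{1,2,\dots,\infty,\omega\}$, with the convention that $r-1=r$ for $r=\infty,\omega$. We begin by showing that $(S_{r})$ is sufficient. The argument is one of uniform integrability, as is usual for superposition operators \cite{AZ}.

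\begin{prop}\label{pro:sufficient}
If $(S_{r})$ holds and $c\in\cD$, then the map $u\mapsto\bphi(c+u)$ is of class $C^{r}$ from $\Kc$ to $L^{1}(\mu)$. Its derivative of order $j$ at $u$, for finite $j\leq r$, is
\[
M_{j}(u)(v_{1},\dots,v_{j})=\bphi^{(j)}(c+u)v_{1}\cdots v_{j}.
\]
\end{prop}
\begin{proof}
By Lemma \ref{lem:lower}, $(S_{j})$ holds for each finite $j\leq r$. We first show that $M_{j}(u)$ is a bounded multilinear map into $L^{1}(\mu)$ that depends continuously on $u$. Since $c\in\cD$ is arbitrary, by Lemma \ref{lem:classes} it is enough to do this at $u=0$. Since $|v_{1}\cdots v_{j}|\leq\sum_{i}|v_{i}|^{j}$, it is enough to consider equal arguments.

Fix $\varepsilon>0$, take $K$ and $h$ from $(S_{j})$, and put $g=K\bphi(c)+h$. If $\Vert w\Vert_{c},\Vert v\Vert_{c}<\frac{1}{2}$, the pair $(c+w,|v|)$ is admissible a.e. By \eqref{eq:Sk} and \eqref{eq:basic}, for any measurable set $A$,
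\begin{equation}
\int_{A}|\bphi^{(j)}(c+w)||v|^{j}d\mu\leq\varepsilon(F(c)+1)+K\Vert w\Vert_{c}+\int_{A}g\,d\mu.\label{eq:UI}
\end{equation}
Taking $A=T$, we see that $M_{j}(w)$ is bounded.

Now let $\Vert w_{n}\Vert_{c}\to0$ and $\Vert v_{n}\Vert_{c}<\frac{1}{2}$, and put $d_{n}=|\bphi^{(j)}(c+w_{n})-\bphi^{(j)}(c)|$. We must show that $\E[d_{n}|v_{n}|^{j}]\to0$. Passing to a subsequence, we may assume that $w_{n}\to0$ a.e., so that $d_{n}\to0$ a.e. The set $A_{n}=\{d_{n}|v_{n}|^{j}>\varepsilon\bphi(c)\}$ is contained in
\[
\{\varepsilon|v_{n}|\bphi'(c)>g\}\cup\Bigl\{d_{n}\Bigl(\frac{g}{\varepsilon\bphi'(c)}\Bigr)^{j}>\varepsilon\bphi(c)\Bigr\}.
\]
The integral of $g$ over the first set is at most $\varepsilon$, by \eqref{eq:basic}. Its integral over the second tends to $0$, by dominated convergence. Using \eqref{eq:UI} on $A_{n}$, with $w=w_{n}$ and with $w=0$, we obtain
\[
\limsup_{n\to\infty}\E[d_{n}|v_{n}|^{j}]\leq\varepsilon F(c)+2\varepsilon(F(c)+1)+2\varepsilon.
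\]
As $\varepsilon$ is arbitrary, $M_{j}$ is continuous.

Put $M_{0}(u)=\bphi(c+u)$. For $u,u+w\in\Kc$, the Fundamental Theorem of Calculus, applied at each $t$, and Fubini's Theorem give
\[
\Vert M_{j-1}(u+w)-M_{j-1}(u)-M_{j}(u)(w,\cdot)\Vert\leq\Vert w\Vert_{c}\sup_{0\leq s\leq1}\Vert M_{j}(u+sw)-M_{j}(u)\Vert.
\]
Hence $DM_{j-1}=M_{j}$, which settles the case $r\neq\omega$. Under $(S_{\omega})$, with its $K$ and $h$, we have
\[
\Vert M_{k}(w)(v,\dots,v)\Vert_{L^{1}}\leq k!\,(2K\Vert v\Vert_{c})^{k}(F(c)+1+\E[h])
\]
for all $k\geq1$, $v\in\Lc$ and $\Vert w\Vert_{c}<\frac{1}{2}$. By Taylor's formula, $M_{0}$ is the sum of its Taylor series in a ball about $0$. Since $c$ is arbitrary, $M_{0}$ is analytic.
\end{proof}

The converse takes three steps. We pass from $\psi$ to $F$, then from $F$ to the smoothness of $\varphi(t,\cdot)$, and finally to the inequalities. In the first step the difficulty is that $\psi$ describes only one level set of $F$, and so determines the derivative of $F$ only up to a scalar factor. We fix this factor by leaving $c$ unchanged on part of $T$.

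\begin{lem}\label{lem:F}
Let $\mu$ be non-atomic and $c\in\cD_{1}$. If the normalizing function associated with $(c,u_{0})$ is of class $C^{r}$, then $u\mapsto F(c+u)$ is of class $C^{r}$ near $0$ in $\Lc$.
\end{lem}
\begin{proof}
Suppose that $\psi(u)=0$. For small $w$ we have
\[
0=F(c+u+w-\psi(u+w)u_{0})-F(c+u)\geq\ell_{c+u}(w)-\psi(u+w)\ell_{c+u}(u_{0}),
\]
with equality at $w=0$. Differentiating at this maximum point, we get
\begin{equation}
D\psi(u)=\ell_{c+u}/\ell_{c+u}(u_{0}).\label{eq:Dpsi}
\end{equation}

Split $T$ into three sets $T_{1},T_{2},T_{3}$ of positive measure. Put $e_{i}=u_{0}\one_{T_{i}}$, and let $X_{i}$ be the closed subspace of functions in $\Lc$ that vanish outside $T_{i}$. Since $D\psi(0)e_{2}>0$, the Implicit Function Theorem provides a real $C^{r}$-function $s$, defined near $0$ in $X_{1}$, such that $s(0)=0$ and $u(v)=v+s(v)e_{2}$ satisfies $\psi(u(v))=0$. Let $\xi_{v}=\ell_{c+u(v)}$. Because $u(v)$ vanishes on $T_{3}$, we have $\xi_{v}(e_{3})=\ell_{c}(e_{3})>0$. By \eqref{eq:Dpsi},
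\[
\xi_{v}=\frac{\ell_{c}(e_{3})}{D\psi(u(v))e_{3}}\,D\psi(u(v)).
\]
Thus $v\mapsto\xi_{v}$ is of class $C^{r-1}$ with values in the dual of $\Lc$. On $X_{1}$, the functional $\xi_{v}$ coincides with $\ell_{c+v}$. So, for small $v,w\in X_{1}$,
\[
0\leq F(c+v+w)-F(c+v)-\xi_{v}(w)\leq(\xi_{v+w}-\xi_{v})(w).
\]
It follows that $v\mapsto F(c+v)$ is differentiable near $0$ in $X_{1}$, with derivative $\xi_{v}|_{X_{1}}$, and hence is of class $C^{r}$. The same holds on $X_{2}$ and $X_{3}$. To finish, note that $F(c+u)=\sum_{i=1}^{3}F(c+u\one_{T_{i}})-2$.
\end{proof}

When the conclusion of Lemma \ref{lem:F} holds, we say that $F$ is of class $C^{r}$ \textit{near} $c$. For a finite $k\leq r$, we then write
\[
\rho(\delta)=\sup_{\Vert w\Vert_{c}\leq\delta}\Vert D^{k}F(c+w)-D^{k}F(c)\Vert,
\]
which tends to $0$ with $\delta$. We abbreviate $D^{k}F(c)(v,\dots,v)$ to $D^{k}F(c)v^{k}$. Two elementary remarks will be used repeatedly.
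\begin{itemize}
\item[(R1)] Let $\mu(T\setminus A)>0$, and let $x$ be measurable on $A$ with $x(t)\in I_{t}$ and $\int_{A}\bphi(x)d\mu<1$. Then $x$ extends to an element of $\cD_{1}$.
\item[(R2)] For $g\in C^{k}[0,k\tau]$, the quotient $\tau^{-k}\sum_{i=0}^{k}(-1)^{k-i}\binom{k}{i}g(i\tau)$ equals $g^{(k)}(s)$ for some $s\in[0,k\tau]$.
\end{itemize}
We also need the measurable projection and selection theorems \cite[Theorems III.22 and III.23]{CV}: for complete $\sigma$-finite $\mu$, the projection onto $T$ of a product-measurable set $Z\subseteq T\times\R$ is measurable, and on this projection there is a measurable function whose graph lies in $Z$.

\begin{lem}\label{lem:pointwise}
Let $\mu$ be non-atomic and $k\geq1$ an integer. If $F$ is of class $C^{k}$ near every $c\in\cD_{1}$, then $\varphi(t,\cdot)\in C^{k}(I_{t})$ for a.e.\ $t$.
\end{lem}
\begin{proof}
For integers $N\geq1$, let
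\[
\Delta_{N}(t,y)=N^{k}\sum_{i=0}^{k}(-1)^{k-i}\binom{k}{i}\varphi(t,y+i/N)
\]
if $y,y+k/N\in I_{t}$, and $\Delta_{N}(t,y)=0$ otherwise. Define the product-measurable function
\[
\Theta(t,x)=\inf_{m\geq1}\,\liminf_{N\to\infty}\,\sup\bigl\{\Delta_{N}(t,y_{1})-\Delta_{N}(t,y_{2}):y_{i}\in\mathbb{Q},\ |y_{i}-x|<1/m\bigr\}.
\]

Suppose that $\Theta(t,\cdot)=0$ on $I_{t}$. The functions $\Delta_{N}(t,\cdot)$ converge, as distributions on $I_{t}$, to the $k$-th distributional derivative $f$ of $\varphi(t,\cdot)$. Given $x\in I_{t}$ and $\eta>0$, a subsequence of them has oscillation at most $\eta$ on some open interval about $x$. Pairing with a test function of integral $1$ shows that this subsequence is uniformly bounded there. By weak$^{*}$ compactness, $f$ is on that interval a bounded function with essential oscillation at most $\eta$. Since $x$ and $\eta$ are arbitrary, $f$ has a continuous representative, and $\varphi(t,\cdot)\in C^{k}(I_{t})$.

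If the lemma fails, then the projection of $\{(t,x):x\in I_{t},\ \Theta(t,x)>0\}$ has positive measure. Take a measurable selection $x(t)$. As $\mu$ is non-atomic, there are $\eta,\delta_{0}>0$ and a set $A$, with $0<\mu(A)<\infty$ and $\mu(T\setminus A)>0$, such that
\[
\Theta(t,x(t))>\eta\quad\text{and}\quad x(t)\pm\delta_{0}\in I_{t}\quad\text{on }A,\qquad\int_{A}\bphi(x+\delta_{0})d\mu<1.
\]
By (R1), we can extend $x|_{A}$ to some $c\in\cD_{1}$. Then $\Vert\one_{A}\Vert_{c}\leq1/\delta_{0}$.

Let $m$ be large. By the definition of $\Theta$, there are $N\geq km$, a set $B\subseteq A$ with $\mu(B)\geq\mu(A)/2$, and measurable functions $y_{1},y_{2}\colon B\to\mathbb{Q}$ such that $|y_{i}-c|<1/m$ and $\Delta_{N}(t,y_{1}(t))-\Delta_{N}(t,y_{2}(t))>\eta$ on $B$. Set $y_{i}=c$ outside $B$. Applying (R2) to $s\mapsto F(y_{i}+s\one_{B})$, we find $s_{i}\in[0,1/m]$ with
\[
\int_{B}\Delta_{N}(t,y_{i}(t))d\mu=D^{k}F(y_{i}+s_{i}\one_{B})(\one_{B})^{k}.
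\]
Since $\Vert y_{i}+s_{i}\one_{B}-c\Vert_{c}\leq2/(m\delta_{0})$, subtraction gives
\[
\eta\mu(A)/2\leq2\delta_{0}^{-k}\rho\bigl(2/(m\delta_{0})\bigr).
\]
The right-hand side tends to $0$ as $m\to\infty$, a contradiction.
\end{proof}

The next lemma contains the key estimate. If $\bphi(c)$ has little mass on a set, then lowering $c$ on that set hardly changes $F$. A continuous $k$-th derivative must therefore be small in all such directions.

\begin{lem}\label{lem:estimate}
Assume that $\varphi(t,\cdot)\in C^{k}(I_{t})$ and that $F$ is of class $C^{k}$ near $c\in\cD_{1}$. Let $\delta\in(0,1)$ be so small that $F$ is of class $C^{k}$ on a neighborhood of the closed ball of radius $\delta$ about $c$. Then, for every measurable set $A$ and every $v\geq0$ with $\Vert v\Vert_{c}\leq1$,
\begin{align}
\int_{A}|\bphi^{(k)}(c)|v^{k}d\mu & \leq2\sup_{B\subseteq A}|D^{k}F(c)(v\one_{B})^{k}|\label{eq:est1}\\
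 & \leq2\rho(\delta)+2\Bigl(\frac{2k}{\delta}\Bigr)^{k}\int_{A}\bphi(c)d\mu.\label{eq:est2}
\end{align}
\end{lem}
\begin{proof}
We have $c(t)+sv(t)\in I_{t}$ for $|s|\leq\frac{1}{2}$. Hence the sets
\[
T_{m}=\Bigl\{\max_{1\leq j\leq k}\,\sup_{|s|\leq1/2}|\bphi^{(j)}(c+sv)|v^{j}\leq m\bphi(c)\Bigr\}
\]
increase to $T$. For measurable $B\subseteq T_{m}$, differentiation under the integral sign gives $D^{k}F(c)(v\one_{B})^{k}=\int_{B}\bphi^{(k)}(c)v^{k}d\mu$. Splitting $A\cap T_{m}$ according to the sign of $\bphi^{(k)}(c)$ and letting $m\to\infty$, we obtain \eqref{eq:est1}.

For measurable $B\subseteq A$, consider $g(s)=\int_{B}\bphi(c-sv)d\mu$ on $[0,\delta]$. It differs from $F(c-sv\one_{B})$ by a constant, and $0\leq g\leq\int_{A}\bphi(c)d\mu$. By (R2) with $\tau=\delta/k$, there is $s\in[0,\delta]$ with $|g^{(k)}(s)|\leq(2k/\delta)^{k}\int_{A}\bphi(c)d\mu$. Since $|g^{(k)}(0)-g^{(k)}(s)|\leq\rho(\delta)$, inequality \eqref{eq:est2} follows.
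\end{proof}

\begin{prop}\label{pro:necessary}
Let $\mu$ be non-atomic. If $F$ is of class $C^{r}$ near every $c\in\cD_{1}$, then $(S_{r})$ holds.
\end{prop}
\begin{proof}
The required differentiability of $\varphi(t,\cdot)$ is given by Lemma \ref{lem:pointwise}. By continuity, the inequalities need only be checked for admissible rational pairs $(x,u)$ with $u>0$.

Let $r=k$ be finite, and suppose that $(S_{k})$ fails for some $\varepsilon$. We may assume that $\varepsilon\leq1$. Apply Lemma \ref{lem:disjoint} to the set of rational pairs $(x,u)$ with $u>0$, taking $\alpha_{n}=\varepsilon$ and
\[
G_{n}=|\varphi^{(k)}(t,x)|u^{k},\qquad H_{n}=\varepsilon\varphi(t,x+u)+2^{n}\varphi(t,x)
\]
if $(x,u)$ is admissible at $t$, and $G_{n}=H_{n}=0$ otherwise. We obtain disjoint sets $A_{i}$, and measurable admissible pairs $(x_{i},u_{i})$ on $A_{i}$, such that
\[
\int_{A_{i}}|\bphi^{(k)}(x_{i})|u_{i}^{k}d\mu=\varepsilon,\qquad\int_{A_{i}}\bphi(x_{i}+u_{i})d\mu\leq1,\qquad\int_{A_{i}}\bphi(x_{i})d\mu\leq2^{-i}.
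\]
Since $\mu(A_{1})>0$, (R1) gives $c\in\cD_{1}$ with $c=x_{i}$ on $A_{i}$ for all $i\geq2$. For these $i$, the function $v_{i}=u_{i}\one_{A_{i}}$ satisfies $I_{\Phi_{c}}(v_{i})\leq1$, and so $\Vert v_{i}\Vert_{c}\leq1$. By Lemma \ref{lem:estimate},
\[
\varepsilon\leq2\rho(\delta)+2(2k/\delta)^{k}2^{-i}.
\]
Letting first $i\to\infty$ and then $\delta\to0$, we reach a contradiction. This proves the result for finite $r$, and hence for $r=\infty$.

Let $r=\omega$, and suppose that $(S_{\omega})$ fails. We now apply Lemma \ref{lem:disjoint} to the triples $(k,x,u)$, taking $\alpha_{n}=2^{-n}$ and
\[
G_{n}=\frac{|\varphi^{(k)}(t,x)|u^{k}}{4^{nk}k!},\qquad H_{n}=\varphi(t,x+u)
\]
for admissible pairs, and $G_{n}=H_{n}=0$ otherwise. This gives integers $n_{i}$, sets $A_{i}$ and measurable triples $(k_{i},x_{i},u_{i})$ with $\int_{A_{i}}\bphi(x_{i}+u_{i})d\mu\leq2^{-n_{i}}$. Define $c$ and $v_{i}$ as before. As $F$ is analytic near $c$, there is $R>0$ such that $|D^{k}F(c)v^{k}|\leq R^{k}k!$ for all $k\geq1$ and $\Vert v\Vert_{c}\leq1$. By \eqref{eq:est1}, for $i\geq2$,
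\[
2^{-n_{i}}=\sum_{k\geq1}\frac{1}{4^{n_{i}k}k!}\int_{A_{i}\cap\{k_{i}=k\}}|\bphi^{(k)}(c)|v_{i}^{k}d\mu\leq2\sum_{k\geq1}(4^{-n_{i}}R)^{k}.
\]
This is false for large $i$.
\end{proof}

Putting these results together, we obtain our second main result.

\begin{thm}\label{thm:criterion}
Let $\mu$ be $\sigma$-finite and non-atomic, let $\varphi$ satisfy \textup{(d1)--(d3)}, and let $r\in\{1,2,\dots,\infty,\omega\}$. The following statements are equivalent.
\begin{itemize}
\item[\textup{(i)}] The function $\varphi$ satisfies $(S_{r})$.
\item[\textup{(ii)}] For every $c\in\cD_{1}$, the map $u\mapsto\bphi(c+u)$ is of class $C^{r}$ from $\Kc$ to $L^{1}(\mu)$.
\item[\textup{(iii)}] Every normalizing function is of class $C^{r}$.
\item[\textup{(iv)}] Any two parametrizations are $C^{r}$-compatible; that is, all selections in Theorem \ref{thm:manifold} give the same $C^{r}$-structure on $\Pm$.
\item[\textup{(v)}] Each $\varphi$-family has two $C^{r}$-compatible parametrizations whose normalizing directions are not proportional.
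\item[\textup{(vi)}] Each $\varphi$-family has a parametrization whose normalizing function is of class $C^{r}$ on $\Bc$.
\end{itemize}
The implications \textup{(i)$\Rightarrow$(ii)$\Rightarrow$(iii)$\Rightarrow$(iv)} hold for every $\sigma$-finite $\mu$.
\end{thm}
\begin{proof}
Proposition \ref{pro:sufficient} gives (i)$\Rightarrow$(ii). Under (ii), the function $(u,\lambda)\mapsto F(c+u-\lambda u_{0})$ is of class $C^{r}$ on the open set where $u-\lambda u_{0}\in\Kc$. It is convex and strictly decreasing in $\lambda$, so its derivative in $\lambda$ is negative. The Implicit Function Theorem yields (iii), and then (iv) follows from \eqref{eq:transition}.

For (iv)$\Rightarrow$(v), use the directions $u_{0}$ and $(1+\one_{A})u_{0}$, where $A$ and its complement have positive measure. Under (v), the map \eqref{eq:transition} is of class $C^{r}$ and $P_{2}u_{1}\neq0$. Hence $\psi_{1}$ is of class $C^{r}$ on $\mathcal{B}_{c_{1}}^{\varphi}$, which is (vi).

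Finally, assume (vi) and take any $c\in\cD_{1}$. Let $(c_{1},u_{0})$ define the parametrization of $\Fc$ given by (vi). By \eqref{eq:translation}, its normalizing function $\psi_{1}$ is of class $C^{r}$ on its whole domain. The normalizing function associated with $(c,u_{0})$ is $u\mapsto\psi_{1}(c-c_{1}+u)$, so it is of class $C^{r}$ too. Lemma \ref{lem:F} and Proposition \ref{pro:necessary} now give (i).
\end{proof}

For the functions of Examples \ref{ex:fast} and \ref{ex:q}, all the parametrizations together therefore form an analytic atlas, and no selection is needed. In the setting of \cite{VC}, Theorem \ref{thm:criterion} and \eqref{eq:kappa} have the following consequence.

\begin{cor}
Let $\mu$ be non-atomic and $I_{t}=\R$, and let $u_{0}$ and $u_{1}$ be non-proportional positive functions satisfying \textup{(a4)}. The two atlases they define on $\Pm$ are $C^{r}$-compatible if and only if $(S_{r})$ holds. For the variable $\kappa$-exponential and finite $r$, this happens exactly when $r\esssup|\kappa|<1$.
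\end{cor}

\section{Divergence\label{sec:divergence}}

Select a normalizing direction for each family, and give $\Pm$ the resulting $C^{\infty}$-structure. Since the transition maps are affine, functions of class $C^{r}$ on $\Pm$ are defined for every $r$, including $r=\omega$. Let $p=\bphi(c)$ and $q=\bphi(\widetilde{c})$ belong to the same family, with direction $u_{0}$. The formula of \cite{VC} for the \textit{$\varphi$-divergence},
\[
D_{\varphi}(p\mathbin{\Vert}q)=\frac{\E[(c-\widetilde{c})\bphi_{+}'(c)]}{\E[u_{0}\bphi_{+}'(c)]},
\]
now makes sense for every deformed exponential. Its value is finite by \eqref{eq:basic}, and non-negative because $\ell_{c}(\widetilde{c}-c)\leq F(\widetilde{c})-F(c)=0$.

\begin{prop}
Let $\mu$ be non-atomic. The function $D_{\varphi}(p\mathbin{\Vert}\cdot)$ is of class $C^{r}$ on the family of $p$, for every $p\in\Pm$, if and only if $(S_{r})$ holds. Under $(S_{2})$, its Hessian at $p=\bphi(c)$ is the bounded quadratic form
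\begin{equation}
v\longmapsto\frac{\E[v^{2}\bphi''(c)]}{\E[u_{0}\bphi'(c)]},\qquad v\in B_{c}^{\varphi}.\label{eq:Fisher}
\end{equation}
\end{prop}
\begin{proof}
For $v\in\Bc$ we have $\ell_{c}(v)=0$, and hence $D_{\varphi}(p\mathbin{\Vert}\bphi_{c}(v))=\psi(v)$. The first assertion thus follows from the equivalence of (i), (iii) and (vi) in Theorem \ref{thm:criterion}. For the second, differentiate the identity $F(c+sv-\psi(sv)u_{0})=1$ twice at $s=0$. Proposition \ref{pro:sufficient} gives the derivatives of $F$, and $D\psi(0)v=0$ by \eqref{eq:Dpsi}. The result is $\E[v^{2}\bphi''(c)]=\ell_{c}(u_{0})D^{2}\psi(0)v^{2}$.
\end{proof}

\begin{example}
Let $\mu$ be non-atomic. For $\varphi=\exp$ and $u_{0}=1$, the form \eqref{eq:Fisher} is the Fisher information. For the functions of Examples \ref{ex:fast} and \ref{ex:q}, the divergence is analytic in its second argument. For the $\kappa$-exponential with constant $\kappa\neq0$, the largest $k$ such that all the functions $D_{\varphi}(p\mathbin{\Vert}\cdot)$ are of class $C^{k}$ is $\lceil1/|\kappa|\rceil-1$. In particular, they are all twice continuously differentiable exactly when $|\kappa|<\frac{1}{2}$, and three times exactly when $|\kappa|<\frac{1}{3}$.
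\end{example}

\end{document}
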